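# SAMPLE PATH AVERAGE OPTIMALITY IN HINDSIGHT: A STAIRCASE LAW FOR LOST-SALES INVENTORY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample path average optimal policy is almost surely at least as good as any competitor fixed in advance. We ask what a *stationary* competitor can achieve if it is chosen after the demands are known. The model is a lost-sales inventory system with finite capacity, continuous cost, and i.i.d. demands that have a bounded density and exceed the capacity with positive probability. Almost surely, no continuous stationary policy beats the optimal average cost $j^*$ in the long run. However, the least average cost over $n$ periods among stationary policies with Lipschitz constant $n^\beta$ follows a staircase law. For $1/(k+1)<\beta<1/k$ it converges to the cost $j_k$ of a manager who knows all the demands but is bound to a fixed stationary policy for $k+1$ periods after each stockout. For a class of convex costs, with densities bounded below up to the capacity, the $j_k$ are distinct and smaller than $j^*$. Fitting a policy with Lipschitz constant $L_n\to\infty$ to a demand record is consistent for all models of the above kind if and only if $L_n=n^{o(1)}$. Two examples with infinite capacity are also treated.

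*2020 Mathematics Subject Classification*: 93E20, 90C40, 90B05.

*Key words and phrases*: sample path average cost, hindsight, inventory systems, Lipschitz policies, sample average approximation.

## 1. Introduction

This paper is about the exceptional null set in sample path average optimality. Consider a Markov control process on Borel spaces with a nonnegative, lower semicontinuous, strictly unbounded cost $C$, a weakly continuous transition law, and finite minimum expected average cost $j^*$. Vega-Amaya (1999, Theorem 3.4) proved that, for each policy and each initial distribution,

$$\liminf_{n\to\infty}\frac1n\sum_{t=0}^{n-1}C(x_t,a_t)\ge j^*\quad\text{almost surely}\tag{1}$$

[see also Lasserre (1999) and Yu (2020)]. His examples are lost-sales inventory systems, in which one demand sequence drives all policies. There it makes sense to exchange the quantifiers. Does one null set serve for all stationary policies and all initial stocks? If not, how much does a stationary policy gain by being chosen in hindsight?

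The finite horizon form of the question arises whenever a policy is fitted by simulation on past demands, as in Madeka *et al.* (2022). The closest results we know treat parametric or otherwise finite-dimensional classes of policies. Ng and Jordan (2000) prove uniform convergence of simulated values under a pseudo-dimension bound and a Lipschitz bound, and show that it can fail for a specially built simulator. Goel and Hassibi (2020) find that the best linear feedback in hindsight has no asymptotic advantage in the linear-quadratic problem. Xie, Ma and Xin (2024) obtain nearly tight generalization bounds for base-stock and $(s,S)$ policies, and Chen, Isik and Milz (2026) prove a central limit theorem for fitted base-stock policies. None of these works identifies the limiting cost for a class of stationary policies large enough to overfit.

We identify this limit for policies with Lipschitz constant $L_n$ in a system with finite capacity, continuous cost, and demands that have a bounded density and can exceed the capacity. If $L_n^k\ll n\ll L_n^{k+1}$, the limit is the value $j_k$ of a partly clairvoyant control problem [Theorem 3.3]. For a class of convex costs, with densities bounded below up to the capacity, $j_0<j_1<\dots<j^*$, so there are infinitely many phase transitions [Theorem 4.2].

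The metric entropy of the policy class is only of order $L_n$, which suggests that $L_n=o(n)$ should make fitting consistent. The correct condition, if all models are to be covered, is $L_n=n^{o(1)}$ [Corollary 3.4 and Theorem 4.3]. Over an infinite horizon, one null set serves for all almost everywhere continuous policies, whereas Borel policies come arbitrarily close to $j_0$ [Theorem 3.2].

The lower bounds use standard covering and bracketing arguments [van der Vaart and Wellner (1996)]. The upper bound borrows from Shinbrot *et al.* (1990) the idea of steering a chaotic orbit by a tiny perturbation. Here a single stationary policy must steer a number of orbits proportional to $n$.

Section 2 describes the model and Section 3 states the main results. Section 4 treats examples, including two with infinite capacity. The proofs of the main results occupy Sections 5 and 6.

We write $\mathbb N_0$ for the nonnegative integers, $u^+:=\max(u,0)$, $|A|$ for the Lebesgue measure of $A$, and $\|\cdot\|$ for the supremum norm. The symbols $P$ and $E$ refer to the demands and to any auxiliary random variables. Some quantities below are infima or suprema of Borel functions over sections of Borel sets; these are universally measurable [Bertsekas and Shreve (1978), Proposition 7.47].

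## 2. The inventory model

Let $M\in(0,\infty)$ be the storage capacity and $\mathbf X:=[0,M]$. In period $t$ the stock $x_t$ is raised by an order $a_t$ to the *level* $y_t=x_t+a_t$. Then a demand $w_t\ge0$ occurs and unmet demand is lost:

$$x_{t+1}=(y_t-w_t)^+,\qquad 0\le x_t\le y_t\le M.\tag{2}$$

We write the one-step cost as $c(x,y):=C(x,y-x)$.

**Assumption 2.1.** (a) $c$ is continuous on $\{0\le x\le y\le M\}$, and $0\le c\le\bar c$.

(b) The demands are i.i.d., with distribution function $G$ and a density $p\le\bar p<\infty$.

(c) $q:=1-G(M)>0$.

*Assumption 2.1 is in force everywhere except in Example III.*

As usual, $j^*$ is the infimum of the expected average cost over all nonanticipative policies and initial distributions. A *stationary policy* is a Borel function $g$ with $x\le g(x)\le M$; it prescribes $y_t=g(x_t)$. Let $\mathbf F$ be the class of these policies. For $L\ge1$, let $\mathbf F_L$ consist of the $L$-Lipschitz ones. The realized average cost of $g$ from $x_0=x$ is

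$$J_n(g,x):=\frac1n\sum_{t=0}^{n-1}c(x_t,y_t).\tag{3}$$

A demand larger than $M$ empties the store under every policy. Put $S_0:=0$ and $S_i:=1+\min\{t\ge S_{i-1}:w_t>M\}$, and call $\{S_{i-1},\dots,S_i-1\}$ the $i$th *cycle*. The demand strings of the cycles are i.i.d. The length $\tau:=S_1$ of the first cycle is geometric with mean $1/q$.

Let $V(g)$ be the total cost of $g$ in the first cycle when $x_0=0$. By the renewal reward theorem, the expected average cost of $g$ from any initial stock is

$$J(g):=qEV(g).\tag{4}$$

A superscript $i$, as in $V^i(g)$ or $\tau^i$, denotes the same quantity computed from the $i$th cycle.

## 3. Sample path average cost in hindsight

The best average cost in hindsight over $\mathbf F_L$ is

$$B_n(L):=\min\{J_n(g,x):g\in\mathbf F_L,\ x\in\mathbf X\}.\tag{5}$$

The minimum exists by the Arzelà–Ascoli theorem. A policy attaining it is said to be *fitted*. The limits of $B_n$ are described by the following problems.

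**Definition 3.1.** Fix the demands of the first cycle.

(a) A *plan* is any sequence $(x_t,y_t)_{t<\tau}$ satisfying (2) with $x_0=0$. It may depend on all the demands. Its cost is $\sum_{t<\tau}c(x_t,y_t)$.

(b) The *age* of period $t$ in a plan is $t-\max\{s\le t:x_s=0\}$.

(c) For $g\in\mathbf F$ and $k\in\mathbb N_0$, a *$(g,k)$-plan* is a plan with $y_t=g(x_t)$ in every period of age at most $k$. The other periods are *free*.

(d) $V_k(g)$ is the infimum of the costs of $(g,k)$-plans, and

$$j_k(g):=qEV_k(g),\qquad j_k:=\inf\{j_k(g):g\in\mathbf F\text{ is Lipschitz}\}.\tag{6}$$

The trajectory of $g$ is a $(g,k)$-plan, and periods $0,\dots,k$ are never free. Since $E(\tau-k-1)^+=(1-q)^{k+1}/q$, we get

$$J(g)-\bar c(1-q)^{k+1}\le j_k(g)\le j_{k+1}(g)\le J(g).\tag{7}$$

By Lemma 5.1 below, $j^*$ is the infimum of $J(g)$ over Lipschitz policies. Hence $j_k\uparrow j^*$.

The first theorem answers the question about the null set.

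**Theorem 3.2.** *With probability one, both of the following statements hold.*

(a) *$\lim_nJ_n(g,x)=J(g)\ge j^*$ for all $x\in\mathbf X$ and all $g\in\mathbf F$ that are continuous Lebesgue almost everywhere.*

(b) $\displaystyle\inf_{g\in\mathbf F,\,x\in\mathbf X}\liminf_nJ_n(g,x)=\inf_{g\in\mathbf F,\,x\in\mathbf X}\limsup_nJ_n(g,x)=j_0$.

Our main result shows how one passes from $j^*$ to $j_0$.

**Theorem 3.3.** *Let $k\in\mathbb N_0$ and let $L_n\ge1$ be a deterministic sequence.*

(a) *If $L_n^k/n\to0$, then almost surely*

$$\liminf_{n\to\infty}\ \inf_{g\in\mathbf F_{L_n},\,x\in\mathbf X}\,[J_n(g,x)-j_k(g)]\ge0.\tag{8}$$

*For $k=0$ this holds with $\mathbf F$ in place of $\mathbf F_{L_n}$.*

(b) *If $L_n^{k+1}/n\to\infty$, then $\limsup_nB_n(L_n)\le j_k$ almost surely.*

*In particular, if $\beta>0$ and $1/\beta$ is not an integer, then*

$$\lim_{n\to\infty}B_n(n^\beta)=j_{\lfloor1/\beta\rfloor}\quad\text{almost surely.}\tag{9}$$

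The exponents have an informal explanation. A stockout erases any information stored in the state. The stocks observed one period after a stockout are about $1/n$ apart, so an $L$-Lipschitz policy can be adjusted separately at each of them by about $L/n$. Each later period can magnify the adjustment by a factor $L$. It becomes visible at age $k+1$ when $L^{k+1}\gg n$.

At $\beta=1/k$ the theorem places all limit points of $B_n(n^\beta)$ in $[j_{k-1},j_k]$. We do not determine the limit at these critical exponents.

**Corollary 3.4.** *Suppose that $L_n\to\infty$ and $\log L_n/\log n\to0$. Then, almost surely, $B_n(L_n)\to j^*$, and $J(g_n)\to j^*$ for every choice of fitted policies $g_n\in\mathbf F_{L_n}$.*

*Proof.* Each Lipschitz policy belongs to $\mathbf F_{L_n}$ for large $n$. Hence $\limsup B_n(L_n)\le j^*$, by Theorem 3.2(a) and Lemma 5.1. For every $k$, (7) and (8) give

$$j^*\le J(g_n)\le B_n(L_n)+\bar c(1-q)^{k+1}+o(1).$$

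Let $n\to\infty$ and then $k\to\infty$. ∎

## 4. Examples

The first two examples have the form of Example B in Vega-Amaya (1999):

$$c(x,y)=F(y)+b(y-x),\tag{10}$$

where $F\ge0$ is continuous and $b>0$. Put $\Lambda(y):=F(y)+bE\min(y,w_0)$.

A plan starts and ends with an empty store, so its total orders equal its total sales. Its cost is therefore $\sum_{t<\tau}[F(y_t)+b\min(y_t,w_t)]$. For the trajectory of a policy $g$ this gives

$$J(g)=qE\sum_{t<\tau}\Lambda(y_t).\tag{11}$$

Thus $j^*=\min\Lambda$, and the base-stock policy $g_K(x):=\max(x,K)$ is optimal when $K$ is a minimizer $K^*$ of $\Lambda$.

**Assumption 4.1.** $p\ge p_0>0$ on $[0,M]$.

**Example I.** For smooth strictly convex costs with an interior critical level, every step of the staircase is present.

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 4.1 hold. In (10), let $F$ be strictly convex and continuously differentiable, with $F'(K_0)=-b$ for some $K_0\in(0,M)$. Then $j_0<j_1<j_2<\dots<j^*$. Moreover, $K^*>0$, and there is $\delta>0$ such that*

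$$\delta\,G(K^*)^{k+1}\le j^*-j_k\le\bar c\,G(M)^{k+1}\qquad\forall k\in\mathbb N_0.\tag{12}$$

*Proof.* Fix $k$ and $g\in\mathbf F$. Let $\sigma$ be the first period of age $k+1$ on the trajectory of $g$ from $0$. Every $(g,k)$-plan agrees with this trajectory before $\sigma$, and every $(g,k+1)$-plan also agrees with it at $\sigma$. Since $E(\tau-\sigma)^+=P(\sigma<\tau)/q$,

$$J(g)-j_k(g)\le\bar c\,P(\sigma<\tau).\tag{13}$$

We claim that, for some $\delta>0$ independent of $g$ and $k$,

$$j_{k+1}(g)-j_k(g)\ge\delta\,P(\sigma<\tau).\tag{14}$$

The event $\{\sigma=t<\tau\}$ is the intersection of $\{w_{t-1}<y_{t-1}\}$ with an event determined by $w_0,\dots,w_{t-2}$. For every $y\in[0,M]$,

$$P(0<y-w_0<K_0)\ge p_0\min(K_0,y)\ge\frac{p_0K_0}{\bar pM}\,P(w_0<y).$$

Hence $P(\sigma<\tau,\ x_\sigma<K_0)\ge\frac{p_0K_0}{\bar pM}P(\sigma<\tau)$.

Choose $\eta>0$ such that $4\eta<K_0$, $K_0+2\eta\le M$ and $F'(K_0+2\eta)\le-b/2$. Condition on the demands before $\sigma$, on the event $\{\sigma<\tau,\ x_\sigma<K_0\}$. There are two cases.

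Suppose first that $|y_\sigma-K_0|>\eta$. With probability $q$ we have $w_\sigma>M$, and then the trajectory is the only $(g,k+1)$-plan. Replacing $y_\sigma$ by $K_0$ gives a $(g,k)$-plan. Since $K_0$ is the unique minimizer of $F(y)+by$, this saves at least a fixed positive amount.

Suppose next that $|y_\sigma-K_0|\le\eta$. With probability at least $p_0\eta q$ we have $2\eta\le w_\sigma\le3\eta$ and $w_{\sigma+1}>M$. Then $0<x_{\sigma+1}\le K_0-\eta$, and the best $(g,k+1)$-plan ends with $y_{\sigma+1}=K_0$. Raising $y_\sigma$ by $\eta$ in that plan gives a $(g,k)$-plan and saves at least $b\eta/2$.

Since $V_k(g)\le V_{k+1}(g)$ always, (14) follows.

Now $\Lambda'(0)=F'(0)+b<0$, so $K^*>0$. For $g=g_{K^*}$ we have $P(\sigma<\tau)\ge G(K^*)^{k+1}$, and (12) follows from (7) and (14). Finally, (7), (13) and (14) give, for every Lipschitz $g$,

$$j_k\le j_{k+1}(g)-(\delta/\bar c)\,[j^*-j_{k+1}(g)].$$

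Taking the infimum over $g$ yields $j_{k+1}-j_k\ge(\delta/\bar c)(j^*-j_{k+1})>0$. ∎

By Theorem 3.2(b), on almost every demand path of this example some deterministic stationary policy has a long-run average cost below $j^*$.

**Example II.** Overfitting can also spoil the true cost of the fitted policy. Take in (10) the convex function

$$F(y):=\int_0^ye^{-1/u}\,du+b\int_y^M(1-G(u))\,du.$$

Then $\Lambda(y)=j^*+\int_0^ye^{-1/u}\,du$, so it is optimal never to order.

**Theorem 4.3.** *For this cost, suppose that Assumptions 2.1 and 4.1 hold. For each $\beta>0$ there is $\delta_\beta>0$ with the following property. Almost surely, for all large $n$, every $L\ge n^\beta$ and every fitted $g\in\mathbf F_L$ satisfy*

$$B_n(L)\le j^*-\delta_\beta\quad\text{and}\quad J(g)\ge j^*+\delta_\beta.$$

*Proof.* Choose $k$ with $(k+1)\beta>1$, and let $0<K<M$. Consider the event that $w_0,\dots,w_k\in(K/2,K)$ and $w_{k+1}>M$. Its probability is at least $q(p_0K/2)^{k+1}$.

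On this event a $(g_K,k)$-plan may use the level $K/2$ instead of $K$ in the last period. The derivative of $F(y)+by$ is at least $bp_0y$, so this saves at least $3bp_0K^2/8$. Thus, for a constant $A>0$ independent of $K$,

$$j_k\le j_k(g_K)\le j^*+Ke^{-1/K}-AK^{k+3}.$$

Taking $K$ small shows that $j_k<j^*$.

By Theorem 3.3(b), $B_n(L)\le B_n(n^\beta)\le j_k+o(1)$. By the case $k=0$ of Theorem 3.3(a), it follows that $j_0(g)\le j_k+o(1)$, uniformly over the fitted policies in question.

The number $j_0(g)$ is a continuous function of $g(0)$ alone [Remark 5.4], and it equals $j^*$ when $g(0)=0$. Hence there is a constant $z_0>0$ such that $g(0)\ge z_0$ for large $n$. By (11), $J(g)\ge j^*+q[\Lambda(z_0)-j^*]$. ∎

Thus, among sequences $L_n\to\infty$, the condition $\log L_n/\log n\to0$ is necessary and sufficient for either conclusion of Corollary 3.4 to hold in every model satisfying Assumption 2.1.

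**Example III.** Now let $M=\infty$, as in Vega-Amaya (1999), and let the demands be i.i.d. No stockout is forced any longer. His Examples B and C then give opposite answers to the question about the null set.

**Theorem 4.4.** (a) *Let $c$ be as in (10), with $F(y)\to\infty$ as $y\to\infty$. With probability one, $\liminf_nJ_n(g,x)\ge j^*$ for all continuous stationary policies $g$ and all $x\ge0$.*

(b) *Let $C(x,a)=(x-\bar x)^2+(a-\bar a)^2$, where $w_0$ has mean $\bar a$ and variance $v\in(0,\infty)$. Put $g(x):=x+(x-\bar x+\bar a)^+$. If $\bar x$ is large enough, then with probability one there is $x\ge0$ such that $\lim_nJ_n(g,x)=2v/3<j^*$.*

*Proof.* (a) Let $\vartheta$ be the shift on demand sequences. For almost every sequence $w$, the empirical measures of $(\vartheta^tw)$ converge weakly to $P$. Fix such a $w$, a continuous $g$ and an initial stock $x$ for which $\widehat J:=\liminf_nJ_n(g,x)$ is finite.

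Along a subsequence realizing $\widehat J$, the empirical measures of $(x_t,\vartheta^tw)$ are tight, because $x_t\le y_t$ and $F(y)\to\infty$. Let $\mu$ be a limit point. It is invariant under the continuous map $(x,w)\mapsto((g(x)-w_0)^+,\vartheta w)$. Its second marginal is $P$, and $I:=\int c(x,g(x))\,d\mu\le\widehat J$. As $P$ is ergodic, almost every ergodic component of $\mu$ has second marginal $P$. We may therefore assume that $\mu$ is ergodic.

If $\mu(x=0)>0$, Birkhoff's theorem shows that $J_n(g,0)\to I$ on a set of demand sequences of positive probability. The hypotheses of (1) hold in this model, so $I\ge j^*$.

If $\mu(x=0)=0$, then $\mu$-almost surely no demand is lost. Hence $\sum_{t<n}a_t\ge\sum_{t<n}w_t-x_0$. Birkhoff's theorem gives $I\ge\min F+bEw_0\ge\inf\Lambda$. Finally $\inf\Lambda\ge j^*$, since $\Lambda(K)$ is the expected average cost of $g_K$ from $0$.

(b) Let $\bar x\ge\bar a$ and $u_t:=\sum_{i\ge0}2^{-i-1}w_{t+i}$, so that $2u_t-w_t=u_{t+1}$. Start from $x_0=\bar x-\bar a+u_0$. By induction, $x_t=\bar x-\bar a+u_t$ and $a_t=u_t$. The cost in period $t$ is $2(u_t-\bar a)^2$, whose average converges to $2\operatorname{Var}u_0=2v/3$.

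On the other hand, $j^*\ge\inf_yE[((y-w_0)^+-\bar x)^2]$. This expectation is at least $\bar x^2/4$ for $y\le\bar x/2$. For all $y$ it is at least $\operatorname{Var}\min(y,w_0)$, which tends to $v$ as $y\to\infty$. Thus $j^*>2v/3$ for large $\bar x$. ∎

Part (b) rests on the familiar fact that the stationary solution of an expanding random recursion depends on the future noise [Arnold (1998)].

## 5. Proof of Theorems 3.2 and 3.3(a)

We begin with two routine lemmas.

**Lemma 5.1.** $j^*=\inf\{J(g):g\in\mathbf F\text{ is Lipschitz}\}$.

*Proof.* The operator that sends $v$ to the function

$$x\mapsto\min_{x\le y\le M}\{c(x,y)+E[v((y-w_0)^+);\,w_0\le M]\}$$

is a contraction on the continuous functions on $\mathbf X$. Let $v$ be its fixed point. Then

$$\Phi(x,y):=c(x,y)+Ev((y-w_0)^+)-v(x)-qv(0)$$

is continuous and nonnegative, and it vanishes on the graph of some $g^*\in\mathbf F$. By telescoping, the expected average cost of any nonanticipative policy is $qv(0)+\limsup_nn^{-1}\sum_{t<n}E\Phi(x_t,y_t)$. Hence $j^*=qv(0)$.

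For $t\ge1$, the law of $x_t$ has a density at most $\bar p$ on $(0,M]$. Therefore

$$J(g)\le j^*+\Phi(0,g(0))+\bar p\int_0^M\Phi(x,g(x))\,dx.$$

Take Lipschitz functions converging to $g^*$ at $0$ and almost everywhere, and truncate their values to $[x,M]$. The result follows by dominated convergence. ∎

From now on, $N:=\lceil qn\rceil$.

**Lemma 5.2.** *Almost surely,*

$$\sup_{g\in\mathbf F,\,x\in\mathbf X}\Big|J_n(g,x)-\frac qN\sum_{i=1}^NV^i(g)\Big|\to0.\tag{15}$$

*Proof.* We have $|nJ_n(g,x)-\sum_{i\le N}V^i(g)|\le\bar c(\tau+|S_N-n|)$. Moreover, $qn/N\to1$, and $S_N/n\to1$ almost surely. ∎

Next we study how $V_k(g)$ depends on $g$. Fix $k$. For $s\le t$, let $Y_{s,t}(g)$ be the level in period $t$ when the system starts empty in period $s$ and is controlled by $g$. Put

$$D_{s,t}(g):=Y_{s,m}(g)-(w_m+\dots+w_t),\qquad m:=\min(t,s+k).\tag{16}$$

This is a function of $w_s,\dots,w_{t-1}$ minus $w_t$, so it has a density at most $\bar p$.

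A *run* of a plan is a maximal block of periods $[s,e]$ with $x_s=0$ and $x_t>0$ for $s<t\le e$. In a run, $y_t>w_t$ for $t<e$, and $y_e\le w_e$. Since $y_t\ge x_t$, induction shows that every run of a $(g,k)$-plan satisfies

$$y_t-w_t\ge D_{s,t}(g)\quad(s\le t\le e),\qquad\text{with equality if }t\le s+k.\tag{17}$$

Call $g$ and $g'$ *$\varepsilon$-close* if $|Y_{s,t}(g)-Y_{s,t}(g')|\le\varepsilon$ for all demand sequences whenever $0\le t-s\le k$. Let $\omega$ be the modulus of continuity of $c$ for the maximum norm. For a positive integer $T$, put

$$\Delta(T,\varepsilon):=T\omega(\varepsilon)+\bar cE[\tau;\tau>T]+2\bar c\bar pT^3\varepsilon.$$

This can be made arbitrarily small by choosing first $T$ large and then $\varepsilon$ small.

**Lemma 5.3.** *Let $g$ and $g'$ be $\varepsilon$-close. Let $\Omega'$ be the event that $\tau\le T$ and $|D_{s,t}(g')|>\varepsilon$ for all $s\le t<\tau$. Put $U(g'):=V_k(g')\mathbf I_{\Omega'}$. Then*

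$$V_k(g)\ge U(g')-T\omega(\varepsilon)\quad\text{and}\quad|EV_k(g)-EU(g')|\le\Delta(T,\varepsilon).$$

*Proof.* The event $\{\tau\le T\}\setminus\Omega'$ has probability at most $2\bar pT^2\varepsilon$, and $0\le V_k(g)\le\bar c\tau$. So it suffices to show that $|V_k(g)-V_k(g')|\le T\omega(\varepsilon)$ on $\Omega'$.

On $\Omega'$, the numbers $D_{s,t}(g)$ and $D_{s,t}(g')$ differ by at most $\varepsilon$ and have the same nonzero sign. We use only this property, which is symmetric in $g$ and $g'$.

Given a $(g,k)$-plan, define on each of its runs $[s,e]$

$$y'_t:=\begin{cases}w_t+D_{s,t}(g')&\text{if }t\le s+k,\\ \max\{y_t,\ w_t+D_{s,t}(g')\}&\text{if }t>s+k.\end{cases}$$

By (17), $|y'_t-y_t|\le\varepsilon$. By (17) and the agreement of signs, $y'_t>w_t$ for $t<e$ and $y'_e\le w_e$. Hence the runs are unchanged.

For $t\le s+k$ we have $y'_t=Y_{s,t}(g')$. For $t>s+k$ we have $w_t+D_{s,t}(g')=D_{s,t-1}(g')$, which gives $y'_{t-1}-w_{t-1}\le y'_t\le M$. Thus $(y'_t)$ defines a $(g',k)$-plan, and its cost differs from that of the given plan by at most $T\omega(\varepsilon)$. ∎

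**Remark 5.4.** By Lemma 5.3, $\varepsilon$-close policies satisfy $|j_k(g)-j_k(g')|\le2\Delta(T,\varepsilon)$ for all $T$. In particular, $j_0(g)$, which depends only on $g(0)$, is continuous in $g(0)$. If $g\in\mathbf F_L$ and $g'\in\mathbf F$, induction on $j$ gives

$$|Y_{s,s+j}(g)-Y_{s,s+j}(g')|\le L^j|g(0)-g'(0)|+jL^{j-1}\|g-g'\|.\tag{18}$$

Hence $j_k(\cdot)$ is continuous for the supremum norm at every Lipschitz policy.

Call $g$ *interior* if $x<g(x)<M$ for all $x<M$. The policy $(1-u)g(x)+u(x+M)/2$ is interior for $0<u\le1$. So the infimum in (6) may be restricted to interior Lipschitz policies.

Call a plan *strict* if $x_t<y_t<M$ and $y_t\ne w_t$ for all $t<\tau$.

**Lemma 5.5.** *If $g$ is interior, then almost surely every $(g,k)$-plan is a limit of strict $(g,k)$-plans.*

*Proof.* Almost surely, all $w_t$ are positive and all $D_{s,t}(g)$ are nonzero. Then $x_t<M$ always, and the conditions for strictness hold in every period that is not free.

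Consider a run $[s,e]$ of the given plan with $e>s+k$. If the run is kept fixed, its free levels are subject only to the linear constraints

$$x_t\le y_t\le M,\qquad y_t>w_t\ \ (t<e),\qquad y_e\le w_e,$$

where $x_t=y_{t-1}-w_{t-1}$. By convexity, it suffices to find one solution for which all the inequalities are strict.

In the free periods take $y_t:=\max(x_t,w_t)+u$ for $t<e$, and $y_e:=x_e+u$. As $u\downarrow0$, the corresponding $x_t$ tends to $D_{s,t-1}(g)^+<M$. The given plan shows that $w_t<M$ for $t<e$. By (17) it also shows that $D_{s,e}(g)<0$, so $D_{s,e-1}(g)^+<w_e$. Hence every sufficiently small $u>0$ works. ∎

*Proof of Theorem 3.3(a).* Fix $T$ and $\varepsilon$, and suppose first that $k\ge1$.

Given $\delta>0$, record the values of $g\in\mathbf F_L$ at the multiples of $\delta/L$, rounded down to multiples of $\delta$. There are at most $(M/\delta+1)3^{ML/\delta}$ possible records. Policies with the same record are within $3\delta$ of each other.

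Take $3\delta=\varepsilon/(2kL^{k-1})$, and also record $g(0)$ to precision $\varepsilon/(2L^k)$. By (18), this divides $\mathbf F_L$ into at most $\exp(AL^k)$ classes of mutually $\varepsilon$-close policies, where $A$ depends only on $M$, $k$ and $\varepsilon$. For $k=0$, recording $g(0)$ to precision $\varepsilon$ does the same for the whole of $\mathbf F$.

Take $L=L_n$ and choose a representative $g'$ of each class. The variables $U^i(g')$ are i.i.d. with values in $[0,\bar cT]$. By Hoeffding's inequality, the probability that $N^{-1}\sum_{i\le N}U^i(g')<EU(g')-\varepsilon$ for some representative is at most

$$\exp\big(AL_n^k-2N\varepsilon^2/(\bar cT)^2\big).$$

This is summable in $n$, since $L_n^k=o(n)$. Now use the Borel–Cantelli lemma, the inequality $V^i(g)\ge V_k^i(g)$ and Lemma 5.3. Almost surely, for all large $n$ and all $g$ under consideration,

$$\frac1N\sum_{i=1}^NV^i(g)\ge EV_k(g)-\varepsilon-2\Delta(T,\varepsilon).$$

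Together with Lemma 5.2, this proves (8). ∎

*Proof of Theorem 3.2.* (a) Let $\mathcal P_m$ be the partition of $\mathbf X$ into $\{0\}$ and the intervals $((i-1)M/m,iM/m]$. A *bracket* is a pair $(l,u)$ of rational-valued functions, constant on the cells of some $\mathcal P_m$, such that $l\le g\le u$ for some $g\in\mathbf F$.

Let $V_-(l,u)$ and $V_+(l,u)$ be the infimum and supremum of the costs of plans with $l(x_t)\le y_t\le u(x_t)$ for all $t<\tau$. There are countably many brackets. So, off a single null set, (15) holds and the strong law of large numbers holds for all the sequences $V^i_\pm(l,u)$.

If $l\le g\le u$, then $V_-^i(l,u)\le V^i(g)\le V_+^i(l,u)$ for every demand sequence. It therefore suffices to find, for each almost everywhere continuous $g$, enclosing brackets with $EV_\pm(l_m,u_m)\to EV(g)$.

Choose $l_m\le g\le u_m$ within $1/m$ of the infimum and supremum of $g$ on each cell of $\mathcal P_m$. Almost surely, the trajectory $(x_t,y_t)$ of $g$ from $0$ has $y_t\ne w_t$ for all $t$, and visits only $0$ and continuity points of $g$.

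Let $(x_t^m,y_t^m)$ be any plans allowed by $(l_m,u_m)$. By induction on $t$, they converge to $(x_t,y_t)$, and $x_t^m=0$ for large $m$ whenever $x_t=0$. Thus $V_\pm(l_m,u_m)\to V(g)$ almost surely, and dominated convergence applies.

(b) The lower bound is the case $k=0$ of Theorem 3.3(a). For the upper bound, fix $\varepsilon>0$ and an interior Lipschitz policy $g_0$. Put $z:=g_0(0)$. Almost surely the numbers $z-w_s$, $s\ge0$, are distinct.

By Lemma 5.5, each cycle $i$ has a strict $(g_0,0)$-plan of cost less than $V_0^i(g_0)+\varepsilon$. In these plans the stocks of age one are of the form $z-w_s$. Each stock of greater age is $y_{t-1}-w_{t-1}$, where period $t-1$ is free.

Strictness allows us to move the free levels slightly and independently. Doing so successively, and avoiding a countable set each time, we make all positive stocks in all cycles distinct.

Put $g(x_t):=y_t$ on this countable set, and $g:=g_0$ elsewhere. Then $g\in\mathbf F$, and it reproduces all the plans from $x_0=0$. By (15) and the strong law, $\limsup_nJ_n(g,0)\le j_0(g_0)+\varepsilon$. Remark 5.4 completes the proof. ∎

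## 6. Proof of Theorem 3.3(b)

Fix an interior policy $g_0$ with Lipschitz constant $\ell\ge1$, and put $z:=g_0(0)$. By Remark 5.4, it suffices to prove that $\limsup B_n(L_n)\le j_k(g_0)$ almost surely. Fix $\varepsilon>0$ and a positive integer $T$, and let

$$Z_n:=\min_{g\in\mathbf F_{L_n}}\frac1N\sum_{i=1}^NV^i(g)\,\mathbf I_{\{\tau^i\le T\}}.$$

By Lemma 5.2, $\limsup B_n(L_n)\le q\limsup Z_n+q\bar cE[\tau;\tau>T]$ almost surely. Changing one cycle changes $Z_n$ by at most $\bar cT/N$. The bounded differences inequality [McDiarmid (1989)] gives

$$P(|Z_n-EZ_n|>u)\le2\exp(-2Nu^2/(\bar cT)^2),$$

so $Z_n-EZ_n\to0$ almost surely. It therefore suffices to prove that

$$\limsup_{n\to\infty}EZ_n\le EV_k(g_0)+4\varepsilon.\tag{19}$$

The proof has three parts. First we add a fast oscillation to $g_0$. Then we show that one small random perturbation in each run steers the system along a nearly optimal plan, with a probability bounded below independently of $n$. Finally we build successful perturbations for most cycles into a single policy.

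**Part 1. An oscillating policy.** Call a cycle *regular* if its length is at most $T$ and it has a $(g_0,k)$-plan, of cost at most $V_k(g_0)+\varepsilon$, such that

$$x_t+3\kappa\le y_t\le M-3\kappa,\qquad|y_t-w_t|\ge3\kappa\tag{20}$$

in every period. Fix one such plan in each regular cycle and call it the *target*. By Lemma 5.5, we can choose $\kappa\in(0,M)$ so small that

$$T\omega(\kappa)\le\varepsilon,\qquad\bar cT\,P(\tau\le T,\text{ the first cycle is not regular})\le\varepsilon.\tag{21}$$

Next choose $\theta\in(0,1)$ with $k\ell^k\theta\le\kappa/2$ and $2\bar c\bar pkMT^2\theta\le\varepsilon$.

Let $\psi$ be a continuous, periodic, piecewise linear function with slopes $\pm1$, range $[-M,M]$ and $\psi(0)=0$. Denote its period by $H\ge4M$. For $\zeta>0$, put

$$\Gamma:=\{u:\psi\text{ is affine and }|\psi|\le\theta\text{ on }[u-\zeta,u+\zeta]\}.$$

We choose $\psi$ and $\zeta$ so that $\Gamma$ fills at least a fraction $1-\theta$ of each period. To achieve this, let a period consist of one full oscillation followed by sufficiently many teeth of height $\min(\theta,M)$, and take $\zeta$ small. None of these choices depends on $n$.

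Put $\lambda:=L_n/3$ and

$$h(x):=g_0(x)+\psi(\lambda x),\qquad\rho:=H(2/\lambda)^k,\qquad r:=\rho/\lambda.$$

The hypothesis $L_n^{k+1}/n\to\infty$ gives

$$\lambda\to\infty,\qquad nr\to0.\tag{22}$$

From now on $n$ is large; in particular, $\lambda\ge2\ell$. The function $h$ has the following properties.

(i) $h$ is $2\lambda$-Lipschitz, $h(0)=z$, and $-M\le h\le2M$.

(ii) On an interval where $\psi(\lambda\,\cdot)$ is affine, $h$ expands distances by a factor at least $\lambda/2$.

(iii) The image under $h$ of any closed subinterval of $\mathbf X$ of length $H/\lambda$ contains $[0,M]$.

To *clip* a number at the stock $x$ means to replace it by the nearest point of $[x,M]$. Let $\widehat h\in\mathbf F$ be the clipped version of $h$.

Call a cycle *calm* if the following holds for each of its periods $s$. The trajectory of $\widehat h$ started empty at $s$ has $x_t=0$ or $\lambda x_t\in\Gamma$ in all periods $t$ of the cycle with $s<t\le s+k$.

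These stocks have density at most $\bar p$ on $(0,M]$. Also,

$$|\{x\in\mathbf X:\lambda x\notin\Gamma\}|\le\theta(M+H/\lambda)\le2M\theta.$$

A union bound over at most $kT$ pairs $(s,t)$ gives

$$\bar cT\,P(\tau\le T,\text{ the first cycle is not calm})\le2\bar c\bar pkMT^2\theta\le\varepsilon.\tag{23}$$

**Part 2. Steering.** Let $\xi_0,\xi_1,\dots$ be independent, uniform on $[-\rho,\rho]$, and independent of the demands. Define the *perturbed trajectory* $(\tilde x_t,\tilde y_t)$ by (2), with $\tilde x_0=0$. Its level $\tilde y_t$ is obtained by clipping $h(\tilde x_t)+\xi_t$ in periods of age one, and by clipping $h(\tilde x_t)$ in all other periods. Within a cycle, this trajectory depends only on the demands and the $\xi_t$ of that cycle.

We say that it *follows* the target if $|\tilde y_t-y_t|\le\kappa$ throughout the cycle. By (20), as long as these inequalities hold, it has the same runs as the target and its positive stocks are at least $2\kappa$. Moreover, if they hold before period $t$, then $[y_t-\kappa,y_t+\kappa]$ lies in the interior of $[\tilde x_t,M]$. So clipping plays no role while the target is followed.

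**Lemma 6.1.** *There is $\pi>0$ such that, for all large $n$ and every regular calm cycle, the conditional probability of following the target, given the demands, is at least $\pi$.*

*Proof.* The target has at most $T$ runs, and different runs use different variables $\xi_t$. It is therefore enough to find a positive lower bound for one run $[s,e]$, given that $\tilde x_s=0$. We have $\tilde y_s=z=y_s$, so we may assume that $e>s$. Regard the trajectory in this run as a function of $\xi:=\xi_{s+1}$.

Let $1\le j\le\min(k,e-s)$. For $\xi=0$, calmness and induction on $j$ give

$$|\tilde y_{s+j}(0)-y_{s+j}|\le j\ell^j\theta\le\kappa/2.$$

For $|\xi|\le\rho$, property (i) and a second induction give

$$|\tilde y_{s+j}(\xi)-\tilde y_{s+j}(0)|\le(2\lambda)^{j-1}\rho\le4^kH\lambda^{j-k-1}.\tag{24}$$

For large $n$, the last bound is at most $\kappa/2$ when $j\le k$, and at most $\zeta/\lambda$ when $j\le k-1$. Thus the target is followed up to period $\min(e,s+k)$ for every $\xi$. This settles the case $e\le s+k$.

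Suppose now that $e\ge m:=s+k+1$. Let $\Psi(\xi)$ be the level in period $m$ before clipping. By (i), $\Psi$ is $(2\lambda)^k$-Lipschitz. We claim that its range contains $[0,M]$.

If $k=0$, then $\Psi(\xi)=h(z-w_s)+\xi$ and $\rho=H\ge4M$, so the claim follows from (i).

If $k\ge1$, the stock $\tilde x_{s+2}(\xi)$ fills an interval of length $2\rho$. For $2\le j\le k$, (24) shows that $\tilde x_{s+j}(\xi)$ stays within $\zeta/\lambda$ of $\tilde x_{s+j}(0)$. By calmness, $\lambda\tilde x_{s+j}(0)\in\Gamma$. Hence (ii) applies in each of these $k-1$ periods, and $\tilde x_m(\xi)$ fills an interval of length at least

$$2\rho(\lambda/2)^{k-1}=4H/\lambda.$$

The claim follows from (iii).

For $m\le t\le e$ put $I_t:=[y_t-\kappa,y_t+\kappa]\subset[0,M]$. Define backwards in time

$$A_e:=I_e,\qquad A_t:=\{y\in I_t:h(y-w_t)\in A_{t+1}\}.$$

If $\Psi(\xi)\in A_m$, the target is followed to the end of the run.

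For $t<e$, the interval $I_t-w_t$ lies in $\mathbf X$. For large $n$ it contains at least $\kappa\lambda/H$ nonoverlapping intervals of length $H/\lambda$. By (iii), $h$ maps a subset of each of them onto $A_{t+1}$. By (i), that subset has measure at least $|A_{t+1}|/(2\lambda)$. The factors $\lambda$ cancel:

$$|A_t|\ge\frac{\kappa}{2H}|A_{t+1}|,\qquad\text{and hence}\qquad|A_m|\ge2\kappa\Big(\frac{\kappa}{2H}\Big)^T.$$

Since $\Psi$ is $(2\lambda)^k$-Lipschitz and its range contains $A_m$, the probability that $\Psi(\xi)\in A_m$ is at least

$$\frac{|A_m|}{2\rho\,(2\lambda)^k}=\frac{|A_m|}{2\cdot4^kH}\ge\frac{\kappa}{4^kH}\Big(\frac{\kappa}{2H}\Big)^T.$$

This bound depends neither on $n$ nor on the cycle. ∎

**Part 3. One policy for most cycles.** Put $d_s:=z-w_s$. If period $t$ of the perturbed trajectory has age one, then $\tilde x_t=d_{t-1}$.

Call a period $t<2n$ *crowded* if $\tilde x_t>0$ and $|\tilde x_t-d_s|\le2r$ for some $s<2n$ with $s\ne t-1$. For each such pair $(s,t)$,

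$$P(\tilde x_t>0,\ |\tilde x_t-d_s|\le2r)\le4r\bar p.$$

Indeed, if $s\ge t$, then $w_s$ is independent of $\tilde x_t$. If $s<t-1$, then $w_{t-1}$ is independent of $(\tilde y_{t-1},d_s)$, and $\tilde x_t=\tilde y_{t-1}-w_{t-1}$ on the event in question.

By (22), the expected number of crowded periods is at most $16\bar pn^2r=o(n)$. Let $\chi_i$ be the conditional probability, given all the demands, that cycle $i$ contains a crowded period. Then

$$E\,\#\{i:\chi_i\ge\pi\}\le\pi^{-1}E\sum_i\chi_i=o(n).\tag{25}$$

Now fix the demands. Call a cycle $i\le N$ *good* if it is regular and calm, $S_i\le2n$, and $\chi_i<\pi$. By Lemma 6.1, in each good cycle there are values of the $\xi_t$ for which the target is followed and no period is crowded. Both properties involve only the $\xi_t$ of that cycle, so we can fix such values in all good cycles at once.

Let $\mathcal T$ be the set of periods of age one in good cycles, and define

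$$\varphi(x):=\sum_{t\in\mathcal T}\xi_t\Big(1-\frac{|x-\tilde x_t|}{r}\Big)^+.$$

Let $t\in\mathcal T$, and let $t'\ne t$ be a period of a good cycle with $\tilde x_{t'}>0$. Since $\tilde x_t=d_{t-1}$ and $t'$ is not crowded, $|\tilde x_{t'}-\tilde x_t|>2r$. Also $\tilde x_t\ge2\kappa>r$.

The terms of $\varphi$ therefore have disjoint supports, so $\varphi$ is Lipschitz with constant $\rho/r=\lambda$. Furthermore, $\varphi(\tilde x_t)=\xi_t$ for $t\in\mathcal T$, and $\varphi$ vanishes at every other stock visited in a good cycle, including $0$.

Let $g$ be the clipped version of $h+\varphi$. It is $3\lambda$-Lipschitz, so $g\in\mathbf F_{L_n}$. It reproduces the chosen trajectory in every good cycle. By (21), $V^i(g)\le V_k^i(g_0)+2\varepsilon$ in these cycles. Therefore

$$Z_n\le\frac1N\sum_{i=1}^NV_k^i(g_0)+2\varepsilon+\frac{\bar cT}{N}\,\#\{i\le N:\tau^i\le T,\text{ cycle }i\text{ is not good}\}.$$

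Take expectations and use (21), (23), (25) and $P(S_N>2n)\to0$. This gives (19) and proves part (b).

Finally, if $1/\beta$ is not an integer and $k=\lfloor1/\beta\rfloor$, then $L_n=n^\beta$ satisfies the hypotheses of both (a) and (b). This proves (9). ∎

## References

L. Arnold (1998), *Random Dynamical Systems*, Springer, Berlin.

D. P. Bertsekas and S. E. Shreve (1978), *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York.

X. Chen, E. S. Isik and J. Milz (2026), *Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control*, arXiv:2607.21520.

G. Goel and B. Hassibi (2020), *The power of linear controllers in LQR control*, arXiv:2002.02574.

J. B. Lasserre (1999), *Sample-path average optimality for Markov control processes*, IEEE Trans. Automat. Control 44, 1966–1971.

D. Madeka *et al.* (2022), *Deep inventory management*, arXiv:2210.03137.

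C. McDiarmid (1989), *On the method of bounded differences*, in: Surveys in Combinatorics, London Math. Soc. Lecture Note Ser. 141, Cambridge Univ. Press, 148–188.

A. Y. Ng and M. Jordan (2000), *PEGASUS: A policy search method for large MDPs and POMDPs*, in: Proc. 16th Conference on Uncertainty in Artificial Intelligence; arXiv:1301.3878.

T. Shinbrot, E. Ott, C. Grebogi and J. A. Yorke (1990), *Using chaos to direct trajectories to targets*, Phys. Rev. Lett. 65, 3215–3218.

A. W. van der Vaart and J. A. Wellner (1996), *Weak Convergence and Empirical Processes*, Springer, New York.

O. Vega-Amaya (1999), *Sample path average optimality of Markov control processes with strictly unbounded cost*, Appl. Math. (Warsaw) 26, 363–381.

Y. Xie, W. Ma and L. Xin (2024), *VC theory for inventory policies*, arXiv:2404.11509.

H. Yu (2020), *On the minimum pair approach for average-cost Markov decision processes with countable discrete action spaces and strictly unbounded costs*, SIAM J. Control Optim. 58; arXiv:1902.10685.
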